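# The exact sample size for clustering by dependence in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel principal component analysis (KPCA) can cluster a fixed number of observations as the dimension $d$ grows, provided the populations differ in their means or total variances. We determine how many observations are needed when they differ in any way. The populations consist of independent blocks of bounded size, and the blocks are unknown. A fixed sample size suffices exactly when the one-dimensional marginals differ, and an arbitrarily slowly growing one suffices when the two-dimensional marginals differ. In all remaining cases there is a sharp threshold $\alpha_*\log d$, with $\alpha_*$ given by an explicit variational formula. Below it, two of the populations are asymptotically indistinguishable. Above it, kernels learned from the sample recover every cluster, without knowledge of the populations or their number. For discrete data in these cases, every kernel that treats the variables symmetrically needs polynomially many observations. Perfect clustering can be possible even when not one dependent block can be located.

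*AMS subject classifications:* primary 62H30; secondary 62H25, 60G55

*Keywords:* HDLSS, Kernel PCA, Poisson cluster process, Sharp threshold

## 1. Introduction

The theory of clustering for high-dimension, low-sample-size (HDLSS) data rests on the geometric representation of Hall et al. [5]. Yata and Aoshima [18] proved that linear PC scores separate populations with distant means. Nakayama et al. [9] showed that the Gaussian kernel also exploits a difference in total variance, and gave a framework for general kernels. Sarkar and Ghosh [13] obtained perfect clustering from differences in the one-dimensional marginals. Roy et al. [12] used joint distributions of groups of variables for classification, with a consistency theory that takes the groups as given. All of these results keep the sample size $n$ fixed. For Gaussian mixtures with $n$ proportional to $d$, the response of kernels to covariance differences was studied in [2,6]. Ndaoud [10] found the sharp recovery threshold for Gaussian location mixtures.

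This leaves a basic question. If the populations differ only through dependence among unknown groups of variables, how many observations are needed, and can KPCA achieve that number? We answer it, with the exact constant, for every member of the following model. To our knowledge, no sharp threshold was available for this problem.

Let $k\ge2$ and let $\nu$ be a probability measure on $\mathbb R$. A *type* $u$ of size $|u|=r$ is a list $(p_{1u},\dots,p_{ku})$ of probability densities with respect to $\nu^{\otimes r}$. It *separates* $a$ and $b$ if $p_{au}\ne p_{bu}$. Fix a finite set $\mathcal U$ of types and constants $c_u>0$. We assume throughout:

**(A-i)** All densities $p_{au}$ are bounded and bounded away from zero.

**(A-ii)** $\mathcal U$ is closed under reordering coordinates and taking marginals, applied simultaneously to the $k$ densities.

**(A-iii)** Every pair $a\ne b$ is separated by some $u\in\mathcal U$.

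Draw independent Poisson numbers $N_u$ with means $c_um$, where $m\to\infty$. There are $d=\sum_u|u|N_u$ variables. They form $N_u$ blocks of type $u$ and are listed in a uniformly random order. This *layout* is unobserved and is shared by all observations. Note that $\log d=\log m+O_P(1)$.

Given the layout, let $\Pi_a$ be the law under which the blocks are independent and a block of type $u$ has density $p_{au}$. We observe $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_n)$, where the $\boldsymbol x_i\sim\Pi_{z_i}$ are independent given the layout. Condition (A-ii) arises automatically if one takes a Poisson number of copies of any block and records each variable independently with a fixed probability in $(0,1)$. The random order has no effect on a method that treats the variables symmetrically.

Write $\mathbb P_z$ for the law of $\boldsymbol X$, $\mathcal C(z)$ for the partition induced by the labels $z$, and $n_a=\#\{i:z_i=a\}$. Whenever $n\to\infty$, we assume $n_a/n\to\eta_a>0$. A procedure $\hat{\mathcal C}$ is *consistent* if $\mathbb P_z\{\hat{\mathcal C}=\mathcal C(z)\}\to1$ for all labelings with the given class sizes. Let $r_{ab}$ be the smallest size of a type separating $a$ and $b$, and let $r_*=\max_{a\ne b}r_{ab}$. Our results give the following classification.

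| Order | Sample size for consistent clustering |
|---|---|
| $r_*=1$ | Two observations per population suffice. |
| $r_*=2$ | No fixed $n$ suffices, but $n\to\infty$ arbitrarily slowly does. |
| $r_*\ge3$ | There is a sharp threshold at $n=\alpha_*\log d$, with $0<\alpha_*<\infty$ given by (4). |

Section 2 gives a motivating example. Section 3 establishes the limits of fixed sample sizes and fixed kernels. Section 4 contains the main result, Theorem 2, and the procedure that attains the threshold. Section 5 evaluates the threshold in the example. Appendix A develops a general comparison inequality, and Appendix B contains the remaining proofs.

## 2. Motivations of learned kernels

Let $k=2$, let $\nu$ be uniform on $\{-1,1\}$, and let $0<\varepsilon<1$. The *parity model* consists of the type
$$p_{1u}(y)=1+\varepsilon y_1y_2y_3,\qquad p_{2u}(y)=1-\varepsilon y_1y_2y_3 \tag{1}$$
and its marginals, which are uniform. If the layout were known, one could read off the label of each observation by averaging its parities. However, any two variables are independent fair signs in both populations.

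It is natural to search for the dependent triples first. The following heuristic suggests that this is wasteful. Fix a pattern for the $3n$ values of a triple of variables. Suppose it has probability $\pi_1$ for a genuine block and $\pi_3$ for three unrelated variables. Then about $m\pi_1$ genuine triples and $m^3\pi_3$ spurious triples show the pattern.

To identify a genuine triple, we need $m\pi_1\gg m^3\pi_3$. If the spurious triples can instead be made to enter a kernel with random signs, we need only
$$m\pi_1\gg(m^3\pi_3+m\pi_1)^{1/2}. \tag{2}$$
We will show that a general form of (2) is necessary and sufficient. In general, a spurious tuple may also contain dependent pieces of several blocks, and every such possibility enters the threshold.

## 3. Clustering with a fixed sample size or a fixed kernel

We first identify the reach of the usual HDLSS asymptotics.

**Proposition 1.** *Let $n_1,\dots,n_k\ge2$ be fixed. A consistent procedure exists if and only if $r_*=1$.*

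The sufficiency is essentially due to Sarkar and Ghosh [13]. We include a short proof for completeness.

Next, call a kernel $K$ *symmetric in the variables* if $K(\boldsymbol x,\boldsymbol x')$ is unchanged when the same permutation is applied to the coordinates of both arguments. The linear, Gaussian, polynomial and Laplace kernels all have this property. When $\nu$ has finite support, the Gram matrix of every such kernel is a function of the array $\boldsymbol G$ of pairwise contingency tables,
$$G_{ij}(y,y')=\#\{l:x_{il}=y,\ x_{jl}=y'\},\qquad 1\le i,j\le n.$$

**Theorem 1.** *Assume that $\nu$ has finite support, $r=r_{ab}\ge3$, and $n\le m^{\kappa}$ for a constant $\kappa<(r-2)/(6r)$. Let $z'$ be obtained from $z$ by any reassignment of the labels $a$ and $b$. Then the total variation distance between the laws of $\boldsymbol G$ under $z$ and $z'$ tends to zero, uniformly in $z$ and $z'$.*

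**Remark 1.** Any $\kappa<1/18$ is allowed. The theorem covers all these kernels jointly. It therefore also covers the eigengap rule for the scale parameter in [9, Eq. (14)], and any clustering method applied to the resulting PC scores.

## 4. Clustering with kernels learned from the sample

### 4.1. The sharp threshold

An *explanation* $q$ of size $r$ consists of a partition of $\{1,\dots,r\}$ into sets $B_1,\dots,B_{|q|}$ and types $v_h\in\mathcal U$ with $|v_h|=|B_h|$. It describes $r$ variables taken from $|q|$ different blocks. Its density in population $a$ is
$$q_a(y)=\prod_{h=1}^{|q|}p_{av_h}(y_{B_h}).$$
Let $\mathcal Q_r$ be the finite set of explanations of size $r$. For a type $u$ of size $r$ and a probability vector $\theta$ on $\mathcal Q_r$, put
$$J(\theta)=\sum_q\theta_q|q|,\qquad \psi_{au}(\theta)=\log\int\frac{p_{au}^2}{\prod_q q_a^{\theta_q}}\,d\nu^{\otimes r},\qquad \psi_u=\sum_{a=1}^k\eta_a\psi_{au}. \tag{3}$$

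Call $u$ *connected* if, for every nonempty proper subset $B$ of $\{1,\dots,r\}$, the subvectors $y_B$ and $y_{B^c}$ are dependent in at least one population. For connected types, with $\sup\emptyset=0$, define
$$\alpha_u=\sup_{\theta:\,J(\theta)>2}\frac{J(\theta)-2}{\psi_u(\theta)},\qquad \alpha_{ab}=\min_{\substack{u\text{ connected}\\ u\text{ separates }a,b}}\alpha_u,\qquad \alpha_*=\max_{a\ne b}\alpha_{ab}. \tag{4}$$

**Lemma 1.** *For connected $u$, the number $\alpha_u$ is finite, and it is positive exactly when $|u|\ge3$. For every $\alpha>\alpha_u$,*
$$\min_\theta\{2-J(\theta)+\alpha\psi_u(\theta)\}>0.$$
*Moreover, $\alpha_*$ is finite, and $\alpha_*>0$ exactly when $r_*\ge3$.*

**Theorem 2.** *Assume (A-i) to (A-iii), and let $n\to\infty$.*

*(i) If $\limsup n/\log m<\alpha_{ab}$, there is $\delta>0$ such that, for all large $m$,*
$$\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le m^{-\delta}$$
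*whenever $z'$ is obtained from $z$ by permuting the labels of the observations from $\Pi_a$ and $\Pi_b$. In particular, no procedure is consistent if $\limsup n/\log m<\alpha_*$.*

*(ii) Assume $\log n=o(\log m)$. If $\liminf n/\log m>\alpha_*$, or if $\alpha_*=0$, then the procedure of Section 4.2 is consistent. This procedure uses only $\boldsymbol X$.*

**Remark 2.** For $k=2$ the transition is all-or-nothing. Below the threshold, randomly arranged labels are asymptotically independent of the data. Above it, they are all recovered up to renaming. Part (i) applies even when the model and all labels but two are known. Thus knowing the block distributions, $k$, or nearly all the labels does not change the threshold.

**Remark 3.** Detection can be easier than localization, as is familiar from sparse mixtures [4]. Wee and Mao [17] study the detection of a matching planted in a random graph. Wang and Hu [16] compare a tuple with all its possible splittings to obtain a recovery threshold for multi-view matching. In our problem the target is the partition of the observations, and the hidden tuples are a nuisance that need not be recoverable. Poissonization and moment matching are standard in lower bounds for unordered data; see, for example, [15]. The exact constant here comes from combining them with the Poisson variance identity of [7].

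### 4.2. How to choose the kernels

For $h\ge1$, partition $\mathbb R$ into the dyadic intervals of length $2^{-h}$ in $[-h,h)$ and the two remaining half-lines. A product of such sets is a *box of level $h$*. For an ordered tuple $\ell$ of distinct variables, let $\boldsymbol x[\ell]$ be the corresponding subvector of $\boldsymbol x$.

Let $L$ be a positive integer. A *design* $D$ consists of a size $r\le L$, a level $h\le L$, and the following choices. All observations named in a design must be distinct.

(a) Choose sets of observations $I_1,\dots,I_L$, possibly empty, and for each set a frequency table on the $r$-dimensional boxes of level $h$. Let $w(\ell)=1$ if, within each set, the subvectors $\boldsymbol x_i[\ell]$ have the prescribed frequencies. Otherwise let $w(\ell)=0$.

(b) For each nonempty proper $B\subset\{1,\dots,r\}$, choose two observations $i_B,j_B$ and a $|B|$-dimensional box $A_B$ of level $h$. With $\chi_B(i,\ell)=1\{\boldsymbol x_i[\ell_B]\in A_B\}$, put
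$$f_B(\ell)=\{\chi_B(i_B,\ell)-\chi_B(j_B,\ell)\}\{\chi_{B^c}(i_B,\ell)-\chi_{B^c}(j_B,\ell)\}.$$

(c) Choose an $r$-dimensional box $A_0$ of level $h$ and three observations $i,j,s$.

The design defines a kernel, which need not be positive semidefinite:
$$K_D(\boldsymbol x,\boldsymbol x')=\sum_\ell w(\ell)\Big\{\prod_Bf_B(\ell)\Big\}1\{\boldsymbol x[\ell]\in A_0\}\,1\{\boldsymbol x'[\ell]\in A_0\}. \tag{5}$$
The sum runs over ordered $r$-tuples of distinct variables. Put
$$T_D=K_D(\boldsymbol x_i,\boldsymbol x_s)-K_D(\boldsymbol x_j,\boldsymbol x_s),\qquad M_D=\sum_\ell w(\ell).$$

The weight $w$ selects a pattern. When each pair $i_B,j_B$ comes from one population, the factors $f_B$ give a random sign to every tuple that meets more than one block. This cancellation is exact and requires no estimate of the populations.

A design is *admissible* for a partition $\mathcal C$ if each of the pairs $\{i,j\}$ and $\{i_B,j_B\}$ lies within a cell of $\mathcal C$. We *accept* $\mathcal C$ if
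$$|T_D|\le n^{\beta_L}M_D^{1/2}\quad\text{for every admissible }D, \tag{6}$$
where $\beta_L$ is given by the next lemma. Rule (6) is an empirical version of the requirement in [9, Condition (A-ix)] that the Gram matrix be nearly constant between any two clusters.

**Lemma 2.** *There is a universal increasing sequence $\beta_L\to\infty$ with the following property. For $n\ge2$ and every layout whose blocks have size at most $L$, the partition $\mathcal C(z)$ is accepted with conditional probability at least $1-e^{-n}$.*

Take $L$ to be the largest integer with
$$\beta_L\le\{\min(n,\log d)/\log n\}^{1/2},$$
or $L=1$ if there is none. **The procedure returns an accepted partition with the fewest cells.** One exists, because no design is admissible for the partition into singletons.

**Lemma 3.** *Under the conditions of Theorem 2(ii), with probability tending to one, every partition other than $\mathcal C(z)$ with at most $k$ cells is rejected.*

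## 5. Performances in the parity model

For the model (1), let
$$\psi(\theta)=\log\frac{(1+\varepsilon)^{1+\theta}+(1-\varepsilon)^{1+\theta}}2,\qquad \alpha_{\rm loc}=\sup_{\theta>1/2}\frac{2\theta-1}{\psi(\theta)}.$$

**Proposition 2.** *In the parity model,*
$$\alpha_*=\frac1{\log(1+\varepsilon^2)}<\max\Big\{\frac3{\log(1+3\varepsilon^2)},\ \frac2{\log(1+\varepsilon)}\Big\}\le\alpha_{\rm loc}.$$
*If $\limsup n/\log m<\alpha_{\rm loc}$, then any rule that names three variables, even with knowledge of $z$, names a parity block with probability tending to zero.*

For example, take $\varepsilon=0.9$. Clustering is impossible with $1.68\log d$ observations and consistent with $1.69\log d$. Not one parity block can be located with $3.11\log d$ observations. KPCA with any kernel symmetric in the variables still fails with $d^{0.05}$ observations.

## 6. Conclusion

We determined the sample size needed for HDLSS clustering of populations with unknown blocks, for any fixed number of populations. Fixed-$n$ theory covers exactly the differences visible in single variables. For differences of order three or more, the threshold is $\alpha_*\log d$. For discrete data, learning the kernel then reduces the required sample size from polynomial to logarithmic.

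The procedure establishes what is statistically possible, but it searches too many designs for practical use. We do not claim that the exponent in Theorem 1 is sharp. Unbounded density ratios, dependence between blocks, models without (A-ii), and the behavior at the threshold itself are not treated.

## Appendix A. A general comparison inequality

In both appendices, $c$ and $C$ are positive constants that may depend on the model and change from line to line. They do not depend on $m$ or $n$, except in the proof of Proposition 1, where $n$ is fixed.

The *profile* of a variable is the vector of its $n$ observed values, a point of $\Omega=\mathbb R^n$. Let $\omega$ be the counting measure of the $d$ profiles. Since $\boldsymbol X$ lists the profiles in a uniformly random order, it suffices to compare expectations of functions $F(\omega)$ with $0\le F\le1$.

A block of type $u$ and size $r$ yields a point $y=(y_1,\dots,y_r)\in\Omega^r$ with density
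$$\mu_u^z(y)=\prod_{i=1}^np_{z_iu}(y_{1i},\dots,y_{ri}).$$
Define $q^z$ in the same way for an explanation $q$. Integrals with no indicated measure are taken with respect to products of $\nu$. The blocks form a Poisson process $\xi$ on $\bigsqcup_r\Omega^r$ with intensity $\lambda_z=m\sum_uc_u\mu_u^z$, and $\omega$ is a function of $\xi$.

For two labelings $z,z'$ and $t\in[0,1]$, let $\mathrm E_t$ denote expectation under the intensity $\lambda_t=(1-t)\lambda_z+t\lambda_{z'}$. Define commuting operators by $S_yF(\omega)=F(\omega+\delta_{y_1}+\dots+\delta_{y_r})$, and put
$$g_r(y)=\mathrm E_t\Big[\prod_{s=1}^r(S_{y_s}-I)F(\omega)\Big],\qquad \rho_r(y)=\max_{q\in\mathcal Q_r}m^{|q|}q^z(y).$$

**Lemma A.1.** *There are positive constants $c'_v$, depending only on the model, such that*
$$\frac d{dt}\mathrm E_tF=m\sum_{v\in\mathcal U}c'_v\int g_{|v|}\,(\mu_v^{z'}-\mu_v^z). \tag{A.1}$$
*If $z$ and $z'$ differ in at most two entries, then for every $v\in\mathcal U$,*
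$$\int g_{|v|}^2\,\rho_{|v|}\le C. \tag{A.2}$$

**Proof.** A Poisson expectation with finite intensity is a series over the number of points. Differentiating this series term by term gives
$$\frac d{dt}\mathrm E_tF=\int \mathrm E_t[(S_y-I)F]\,(\lambda_{z'}-\lambda_z)(dy).$$
Insert $S_y-I=\sum_{B\ne\emptyset}\prod_{s\in B}(S_{y_s}-I)$ and integrate out the coordinates outside $B$. By (A-ii), this gives (A.1). Here $c'_v$ is the sum of $c_u$ over all $(u,B)$ such that the $B$-marginal of $u$ is $v$.

For (A.2) we use the following identity [7, Theorem 1.1]. If $\Phi$ is a square integrable function of a Poisson process with intensity $\lambda$, and $\nabla_x\Phi(\xi)=\Phi(\xi+\delta_x)-\Phi(\xi)$, then
$$\mathrm{Var}\,\Phi=\sum_{j\ge1}\frac1{j!}\int(\mathrm E\,\nabla_{x_1}\cdots\nabla_{x_j}\Phi)^2\,d\lambda^{\otimes j}. \tag{A.3}$$
We apply it to $\Phi(\xi)=F(\omega)$. Adding a block $y$ to $\xi$ corresponds to $\nabla_y=S_y-I$.

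Fix $q\in\mathcal Q_r$ with sets $B_1,\dots,B_j$. For every nonempty $B$,
$$\prod_{s\in B}(S_{y_s}-I)=\sum_{\emptyset\ne B'\subset B}(-1)^{|B\setminus B'|}(S_{y_{B'}}-I).$$
Hence $g_r$ is a signed sum of at most $2^r$ terms of the form
$$\mathrm E_t\nabla_{y_{B_1'}}\cdots\nabla_{y_{B_j'}}\Phi,\qquad \emptyset\ne B_h'\subset B_h.$$
Under $q^z$, the $y_{B_h'}$ are independent, and by (A-ii) each has density $\mu_v^z$ for some $v\in\mathcal U$. Since at most two labels differ, (A-i) gives $m\mu_v^z\le C\lambda_t$. By (A.3), the square of each term therefore has integral at most $C$ against $m^jq^z$. Summing over the terms and over $q$ proves (A.2). ∎

**Proposition 3.** *Let $z'$ be obtained from $z$ by exchanging one label $a$ with one label $b$. Put $R_v=\int(m\mu_v^z)^2/\rho_{|v|}$. Then the term of (A.1) indexed by $v$ is at most $CR_v^{1/2}$ in absolute value, and*
$$\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le C\sum_{v\text{ separates }a,b}R_v^{1/2}.$$
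*For every probability vector $\theta$ on $\mathcal Q_{|v|}$,*
$$\log R_v\le\{2-J(\theta)\}\log m+\sum_{a'=1}^kn_{a'}\psi_{a'v}(\theta). \tag{A.4}$$

**Proof.** By (A-i), $|\mu_v^{z'}-\mu_v^z|\le C\mu_v^z$. The difference vanishes unless $v$ separates $a$ and $b$. Apply the Cauchy–Schwarz inequality and (A.2) to each term of (A.1), and integrate over $t$. For (A.4), use $\rho_{|v|}\ge m^{J(\theta)}\prod_q(q^z)^{\theta_q}$ and factor the integral over the observations. ∎

## Appendix B. Proofs

**Proof of Lemma 1.** Put $Q_a=\prod_qq_a^{\theta_q}$. The arithmetic–geometric mean inequality gives $\int Q_a\le1$, with equality only if all $q_a$ with $\theta_q>0$ coincide. The Cauchy–Schwarz inequality gives
$$1\le\int\frac{p_{au}^2}{Q_a}\int Q_a.$$
Thus $\psi_{au}\ge0$. Moreover, $\psi_u(\theta)=0$ forces $q_a=p_{au}$ for all $a$ and all $q$ with $\theta_q>0$. If $u$ is connected, every such $q$ has $|q|=1$.

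The continuous function $\psi_u$ is therefore positive on the compact set $\{J\ge2\}$, and so $\alpha_u<\infty$. For $\alpha>\alpha_u$, the function $2-J+\alpha\psi_u$ is positive in each of the cases $J<2$, $J=2$ and $J>2$. By compactness its minimum is positive.

The maximum of $J$ is $|u|$, so $\alpha_u>0$ exactly when $|u|\ge3$. Finally, if a separating type factorizes across the same split in all populations, then one of the two factors is separating. Hence a smallest separating type is connected, which proves the assertions about $\alpha_*$. ∎

**Proof of Theorem 2(i).** We show that $R_v\le m^{-c}$ for all large $m$ and every $v$ separating $a$ and $b$.

If $v$ is connected, then $\alpha_v\ge\alpha_{ab}$. Choose $\theta$ with
$$\{J(\theta)-2\}/\psi_v(\theta)>\limsup n/\log m$$
and apply (A.4).

Otherwise $\mu_v^z(y)=\mu_{v'}^z(y_B)\mu_{v''}^z(y_{B^c})$ for some split, where $v'$ separates $a$ and $b$. Appending $v''$ to an explanation of $y_B$ shows that
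$$\rho_{|v|}(y)\ge\rho_{|v'|}(y_B)\,m\mu_{v''}^z(y_{B^c}).$$
Hence $R_v\le R_{v'}/m$, and the claim follows by induction on $|v|$.

These bounds depend on $z$ only through the class sizes. Any permutation of the labels is a product of at most $n=O(\log m)$ exchanges. Proposition 3 and the triangle inequality finish the proof. ∎

**Proof of Lemma 2.** Fix the layout and a design admissible for $\mathcal C(z)$. For each block and each of the pairs $\{i,j\}$ and $\{i_B,j_B\}$, use an independent fair sign to decide whether to exchange the two observations' values on that block. These exchanges preserve the law of the data. They leave every $w(\ell)$ unchanged.

Condition on the original data. The randomized statistic is $\sum_\ell w(\ell)Z_\ell$, where $|Z_\ell|\le1$. Let $\mathcal B(\ell)$ be the set of blocks met by $\ell$. Then $Z_\ell$ depends only on the signs attached to these blocks, of which there are at most $L2^L$.

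For each block in $\mathcal B(\ell)$, flipping a suitable sign attached to it changes $Z_\ell$ to $-Z_\ell$:

- If $\ell$ lies entirely in this block, flip the sign of the pair $\{i,j\}$.
- Otherwise the block occupies a nonempty proper set $B$ of the positions of $\ell$. Flip the sign of $\{i_B,j_B\}$. This negates the first factor of $f_B(\ell)$ and changes no other factor.

Thus $Z_\ell$ and $Z_{\ell'}$ are orthogonal unless $\mathcal B(\ell)=\mathcal B(\ell')$. At most $L^{2L}$ tuples share a given set of blocks. It follows that
$$\mathrm E_{\rm signs}\Big\{\sum_\ell w(\ell)Z_\ell\Big\}^2\le L^{2L}M_D. \tag{B.1}$$

A polynomial $Z$ of degree at most $j$ in independent fair signs satisfies $\|Z\|_p\le(p-1)^{j/2}\|Z\|_2$ for $p\ge2$ [11, Theorem 9.21]. By Markov's inequality,
$$\Pr\{|T_D|>eL^Lp^{L2^{L-1}}M_D^{1/2}\}\le e^{-p}.$$

There are at most $(L+1)^n$ choices of $I_1,\dots,I_L$. For fixed $L$, the number of remaining choices in a design is polynomial in $n$. So there are at most $e^{C_Ln}$ designs, where $C_L$ depends only on $L$. Take $p=(C_L+1)n$, and choose increasing $\beta_L\ge L$ such that $n^{\beta_L}\ge eL^Lp^{L2^{L-1}}$ for all $n\ge2$. A union bound proves the lemma. ∎

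**Proof of Lemma 3.** Put $\Lambda=\min(n,\log m)$, so that $\log n=o(\Lambda)$. Condition on a layout with $c_vm/2\le N_v\le2c_vm$ for all $v$; this event has probability tending to one. Uniformly over such layouts, $L\to\infty$ and $n^{\beta_L}=e^{o(\Lambda)}$.

A wrong partition with at most $k$ cells joins two observations from different populations. It suffices to treat populations 1 and 2. Choose a connected type $u$ that separates them and has $\alpha_u\le\alpha_*$. Put $r=|u|$.

*Step 1: the level and the boxes.* If $\alpha_*>0$, fix $\alpha$ strictly between $\alpha_*$ and $\liminf n/\log m$, and put $n'=\alpha\log m$. If $\alpha_*=0$, put $n'=\Lambda/2$. Let $n_a'=\lfloor\eta_an'\rfloor$. In both cases $n'\asymp\Lambda$ and $n_a-n_a'\to\infty$. For large $m$, Lemma 1 gives
$$\min_\theta\Big[\{2-J(\theta)\}\log m+\sum_an_a'\psi_{au}(\theta)\Big]\ge c\Lambda. \tag{B.2}$$
In the case $\alpha_*=0$, we used $J\le2$, $\log m\ge n'$, and Lemma 1 with $\alpha=1$.

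Replace every density in (3) by its conditional expectation under $\nu^{\otimes r}$ given the boxes of level $h$. These conditional expectations converge in $L^1$ as $h\to\infty$, and they obey the bounds in (A-i). On that range, the integrand in (3) is Lipschitz in the density values, uniformly in $\theta$. The resulting functions $\psi_{au}^{(h)}$ therefore converge to $\psi_{au}$ uniformly. Since the boxes generate the Borel sets, we may fix $h$ so large that the following hold:

- Inequality (B.2) holds for $\psi_{au}^{(h)}$, with a smaller $c$.
- Some box $A_0$ has different probabilities under $p_{1u}$ and $p_{2u}$.
- For each split $\{B,B^c\}$, there are boxes $A_B,A_{B^c}$ and a population $a(B)=a(B^c)$ in which $1\{y_B\in A_B\}$ and $1\{y_{B^c}\in A_{B^c}\}$ have nonzero covariance under type $u$.

*Step 2: the frequency tables.* Discard the null boxes, and regard $p_{au}$ and $q_a$ as positive probability vectors on the remaining ones. For probability vectors $\tau=(\tau_1,\dots,\tau_k)$ on these boxes, set
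$$H(\tau,\theta)=\{2-J(\theta)\}\log m+\sum_an_a'\Big\{\sum_q\theta_q\mathrm{KL}(\tau_a\|q_a)-2\,\mathrm{KL}(\tau_a\|p_{au})\Big\}.$$
The last expression in braces equals
$$\sum_{\rm boxes}\tau_a\log\frac{p_{au}^2}{\tau_a\prod_qq_a^{\theta_q}}.$$
It is concave in $\tau_a$, and by Jensen's inequality its maximum is $\psi_{au}^{(h)}(\theta)$.

Thus $H$ is continuous, concave in $\tau$ and linear in $\theta$, on compact convex sets. By the minimax theorem [14], some $\tau$ satisfies $\min_\theta H(\tau,\theta)\ge c\Lambda$. Rounding each $\tau_a$ to a table with $n_a'$ observations changes $H$ by $O(\log n')=o(\Lambda)$. Use these tables in part (a) of the design, with $I_a$ consisting of $n_a'$ observations from $\Pi_a$ for $a\le k$, and the other sets empty.

Let $\pi(q)$ be the probability that $w(\ell)=1$ for a tuple with explanation $q$. Write $\pi(v)$ when the explanation is a single piece of type $v$. By the method of types [3, Theorem 11.1.4],
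$$\log\pi(q)=-\sum_an_a'\mathrm{KL}(\tau_a\|q_a)+O(\log n').$$
Evaluating $H$ at the point masses $\theta$, we obtain a constant $c_0>0$ such that
$$\{m\pi(u)\}^2\ge e^{c_0\Lambda}V,\qquad\text{where } V=\max_{q\in\mathcal Q_r}m^{|q|}\pi(q). \tag{B.3}$$
By (A-ii), every tuple has an explanation determined by the blocks it meets. At most $Cm^{|q|}$ tuples have explanation $q$. Hence $\mathrm EM_D\le CV$.

*Step 3: one pair of designs.* Take $i,s$ from $\Pi_1$, take $j,s'$ from $\Pi_2$, and take $i_B,j_B$ from $\Pi_{a(B)}$. All these observations are distinct and lie outside the sets $I_a$. Let $D$ and $D'$ be the designs that use $s$ and $s'$, respectively. They have $M_D=M_{D'}$. Write
$$T_D-T_{D'}=U_1+U_2,$$
where $U_1$ is the sum over tuples contained in one block and $U_2$ is the sum over the other tuples.

The argument for (B.1), using only the exchanges of the pairs $\{i_B,j_B\}$, gives $\mathrm EU_2^2\le C\,\mathrm EM_D\le CV$. The constant depends only on $r$ and the largest block size. The sum $U_1$ has independent contributions from different blocks. Each contribution has boundedly many terms, and each term is bounded by $w(\ell)$. So $\mathrm{Var}\,U_1\le CV$.

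The factors in a term of $U_1$ involve disjoint sets of observations. For a tuple of type $v$, the mean of the term is therefore
$$\pi(v)\,\{p_{1v}(A_0)-p_{2v}(A_0)\}^2\prod_{\{B,B^c\}}\Big[2\,\mathrm{Cov}_{a(B),v}\big(1\{y_B\in A_B\},1\{y_{B^c}\in A_{B^c}\}\big)\Big]^2,$$
where $p_{av}(A_0)$ denotes the probability of $A_0$. The covariance is squared because $f_B$ and $f_{B^c}$ have the same mean. This expression is nonnegative for every $v$, and it is at least $c\pi(u)$ for $v=u$. Thus $\mathrm EU_1\ge cm\pi(u)$.

By (B.3) and the inequalities of Chebyshev and Markov, outside an event of probability $Ce^{-c_0\Lambda/2}$ we have
$$T_D-T_{D'}\ge cm\pi(u),\qquad M_D\le e^{c_0\Lambda/2}V.$$
Then $M_D>0$ and $T_D-T_{D'}\ge ce^{c_0\Lambda/4}M_D^{1/2}$. For large $m$, one of the two designs violates (6).

*Step 4: all wrong partitions.* Set aside a pool of $2^{r+1}+k+3$ observations from each population. For each $i$ from $\Pi_1$ and $j$ from $\Pi_2$, fix sets $I_a$ disjoint from the pools and from $\{i,j\}$. Consider every choice of $s,s',i_B,j_B$ from the pools that meets the conditions of Step 3. There are $O(n^2)$ choices in total. Since $n^2e^{-c_0\Lambda/2}\to0$, Step 3 succeeds for all of them with probability tending to one.

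Now let $\mathcal C$ have at most $k$ cells and join such a pair $i,j$. Among any $k+1$ observations, two share a cell of $\mathcal C$. After choosing $s$ and $s'$, we can therefore choose the disjoint pairs $\{i_B,j_B\}$ successively from the pools, each within a cell. The two resulting designs are admissible for $\mathcal C$, so $\mathcal C$ is rejected. ∎

**Proof of Theorem 2(ii).** With probability tending to one, $L$ is at least the largest block size. By Lemmas 2 and 3, with probability tending to one, $\mathcal C(z)$ is then the only accepted partition with at most $k$ cells. ∎

**Proof of Proposition 1.** Suppose $r_*=1$. Put $K_{ij}=\sum_l\exp(-|x_{il}-x_{jl}|)$. Join $i$ and $j$ when
$$\max_{s\ne i,j}|K_{is}-K_{js}|\le d^{3/4},$$
and return the connected components. Given the layout, each $K_{is}$ has variance $O(d)$. If $z_i=z_j$, the differences above have mean zero.

If $z_i\ne z_j$, take further observations $s,s'$ with $z_s=z_i$ and $z_{s'}=z_j$. The mean of $K_{is}-K_{js}-K_{is'}+K_{js'}$ is
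$$\sum_l\iint e^{-|x-x'|}\,d\Delta_l(x)\,d\Delta_l(x'),$$
where $\Delta_l$ is the difference of the two marginal laws of variable $l$. The Fourier transform of $e^{-|x|}$ is positive, so each summand is positive unless $\Delta_l=0$. Hence the sum is at least $cd$ with probability tending to one. Chebyshev's inequality gives consistency.

Conversely, suppose $r_{ab}\ge2$. Let $z'$ be obtained from $z$ by one exchange of $a$ and $b$, so that $\mathcal C(z')\ne\mathcal C(z)$. For a given procedure, let $F(\omega)$ be the probability that it returns $\mathcal C(z')$, and put $p(t)=\mathrm E_tF$. We show that $p(0)\to0$ implies $p(1)\to0$, which rules out consistency.

In (A.1), types of size one contribute zero. Types of size at least three contribute $O(m^{-1/2})$, by Proposition 3 with $\theta$ concentrated on an explanation by single variables.

For $|v|=2$, both marginals of $\Delta=\mu_v^{z'}-\mu_v^z$ vanish. Let $Y_1,\dots,Y_N$ be the profiles of the blocks of size one. Their intensity $m\sigma$, where $\sigma=\sum_{|u|=1}c_u\mu_u^z$, does not depend on $t$. The function $\zeta=\Delta/(\sigma\otimes\sigma)$ is bounded and integrates to zero against $\sigma$ in either argument. The Mecke formula [8, Theorem 4.4] gives
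$$m\int g_2\Delta=m\int(\mathrm E_tS_yF)\,\Delta(y)=\mathrm E_t(FU),\qquad U=\frac1m\sum_{i\ne j}\zeta(Y_i,Y_j).$$

For i.i.d. variables and a bounded kernel that is centered in each argument, [1, Proposition 2.3] states that
$$\Pr\Big\{\Big|\sum_{i\ne j}\zeta(Y_i,Y_j)\Big|>xN\|\zeta\|_\infty\ \Big|\ N\Big\}\le Ce^{-cx}.$$
For a large constant $C_0$, the event $N>C_0m$ contributes $o(1)$ to $\mathrm E_t|U|$. Hence, for every $x>0$,
$$\mathrm E_t(F|U|)\le xp(t)+Ce^{-cx}+o(1).$$
Optimizing over $x$ gives $p'\le Cp\log(e/p)+\epsilon_m$, where $0<\epsilon_m\to0$.

Put $\bar p=p+\epsilon_m$. The function $x\log(2e/x)$ is increasing and at least $x$ on $(0,2]$. So $\bar p'\le C\bar p\log(2e/\bar p)$, and therefore
$$\log\{2e/\bar p(1)\}\ge e^{-C}\log\{2e/\bar p(0)\}.$$
This proves the claim. ∎

**Proof of Theorem 1.** Write $\boldsymbol G=\sum_y\phi(y)$, where the sum runs over the profiles. Here $\phi(y)\in\{0,1\}^M$ with $M=O(n^2)$, and each coordinate of $\phi(y)$ depends on at most two entries of $y$.

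Fix a type $u$ of size one, and let $Y\sim\mu_u^z=\mu_u^{z'}$. Let $f$ be the probability mass function of the sum of a Poisson$(c_um/r)$ number of independent copies of $\phi(Y)$. We claim that, for a large constant $C_1$ and every profile $y$,
$$\|f(\cdot-\phi(y))-f\|_1\le C\delta,\qquad \delta=C_1n^3(\log m/m)^{1/2}. \tag{B.4}$$
Note that $\delta\to0$.

Let $Y^I$ be $Y$ with its entries in $I$ replaced by those of $y$. Since each coordinate of $\phi$ involves at most two entries,
$$\phi(y)=\phi(Y)+\sum_i\{\phi(Y^{\{i\}})-\phi(Y)\}+\sum_{i<j}\{\phi(Y^{\{i,j\}})-\phi(Y^{\{i\}})-\phi(Y^{\{j\}})+\phi(Y)\}.$$
For $|I|\le2$, the mass function of $Y^I$ is at most $C$ times that of $Y$. Write $|x|_\circ$ for the distance from $x$ to $2\pi\mathbb Z$. For every $\vartheta\in\mathbb R^M$, the identity above gives
$$|\vartheta^\top\phi(y)|_\circ\le Cn^2\,\mathrm E|\vartheta^\top\phi(Y)|_\circ.$$
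Since $1-\cos x\ge c|x|_\circ^2$, it follows that
$$|\hat f(\vartheta)|=\exp\Big[-\frac{c_um}r\,\mathrm E\{1-\cos\vartheta^\top\phi(Y)\}\Big]\le\exp\{-cmn^{-4}|\vartheta^\top\phi(y)|_\circ^2\}. \tag{B.5}$$

Choose a Schwartz function $\gamma$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\gamma_s=\delta\gamma(\delta s)$ for $s\in\mathbb Z$. Then
$$\sum_s|\gamma_s|\le C,\qquad \sum_s|\gamma_{s+1}-\gamma_s|\le C\delta,\qquad \sum_{|s|>m^2}|\gamma_s|\le C/m.$$
By Poisson summation, the Fourier series with coefficients $\gamma_s$ equals one on $\{x:|x|_\circ\le\delta\}$. Define
$$\tilde f=\sum_s\gamma_sf(\cdot-s\phi(y)).$$
The second bound on $\gamma_s$ gives $\|\tilde f(\cdot-\phi(y))-\tilde f\|_1\le C\delta$. Fourier inversion and (B.5) give $\|f-\tilde f\|_\infty\le Cm^{-cC_1^2n^2}$.

The cube $[-2m^2,2m^2]^M$ contains at most $m^{Cn^2}$ lattice points. Outside it, both $f$ and $|\tilde f|$ have total mass $O(1/m)$, by the third bound on $\gamma_s$ and Markov's inequality for the Poisson count. For large $C_1$ we conclude that $\|f-\tilde f\|_1=O(1/m)$. This proves (B.4).

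Under every $\lambda_t$, the law of $\boldsymbol G$ has the $r$-fold convolution of $f$ as a convolution factor. Let $F$ be a function of $\boldsymbol G$ with values in $[0,1]$. Assigning one difference operator to each copy of $f$ gives $|g_s|\le C\delta^r$ for every type size $s\ge r$. Types of size less than $r$ contribute zero to (A.1). The total variation distance is therefore at most
$$Cm\delta^r=O\{n^{3r}m^{1-r/2}(\log m)^{r/2}\}=o(1).\qquad∎$$

**Proof of Proposition 2.** Every explanation of size three with more than one piece is uniform. If these explanations have total weight $\theta\in[0,1]$, then $\psi_u=\psi(\theta)$, and the largest possible value of $J$ is $1+2\theta$. Hence
$$\alpha_*=\sup_{1/2<\theta\le1}\frac{2\theta-1}{\psi(\theta)}.$$
We have $\psi(1)=\log(1+\varepsilon^2)$ and $\psi(2)=\log(1+3\varepsilon^2)<3\psi(1)$. So the convex function $1-2\theta+\psi(\theta)/\psi(1)$ vanishes at $1$ and is negative at $2$. It is therefore positive on $[0,1)$, which gives $\alpha_*=1/\psi(1)$. Taking $\theta=2$ and $\theta\to\infty$ gives the bounds on $\alpha_{\rm loc}$.

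For a triple $\ell$, let $W(\ell)=\prod_ip_{z_iu}(\boldsymbol x_i[\ell])$. Write $c_s$ and $N_s$ for the constant and the count of the type of size $s$. Given $d$, the prior probability of a partition of the variables into blocks is proportional to $\prod_{s=1}^3(s!\,c_sm)^{N_s}$.

Splitting the block $\ell$ into three blocks of size one is an injective map on the partitions containing $\ell$. It multiplies the prior probability by $c_1^3m^2/(6c_3)$ and the likelihood by $1/W(\ell)$. Thus
$$\Pr(\ell\text{ is a block}\mid\boldsymbol X)\le CW(\ell)/m^2.$$

A genuine block has $\mathrm EW^\theta=e^{n\psi(\theta)}$. Distinguish whether or not the named triple has $W\le m^{2-\delta}$, and apply Markov's inequality to the genuine blocks in the second case. For all $\theta,\delta>0$, the success probability of any rule is then at most
$$Cm^{-\delta}+Cm^{1-(2-\delta)\theta}e^{n\psi(\theta)}.$$
Choose $\theta$ with $(2\theta-1)/\psi(\theta)>\limsup n/\log m$, and then take $\delta$ small. Both terms tend to zero. ∎

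## References

[1] M.A. Arcones, E. Giné, Limit theorems for U-processes, Ann. Probab. 21 (1993) 1494–1542.

[2] R. Couillet, F. Benaych-Georges, Kernel spectral clustering of large dimensional data, Electron. J. Stat. 10 (2016) 1393–1454.

[3] T.M. Cover, J.A. Thomas, Elements of Information Theory, second ed., Wiley, 2006.

[4] D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist. 32 (2004) 962–994.

[5] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. Ser. B 67 (2005) 427–444.

[6] A. Kammoun, R. Couillet, Covariance discriminative power of kernel clustering methods, Electron. J. Stat. 17 (2023), doi:10.1214/23-EJS2107.

[7] G. Last, M.D. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities, Probab. Theory Related Fields 150 (2011) 663–690.

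[8] G. Last, M.D. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[9] Y. Nakayama, K. Yata, M. Aoshima, Clustering by principal component analysis with Gaussian kernel in high-dimension, low-sample-size settings, J. Multivariate Anal. 185 (2021) 104779.

[10] M. Ndaoud, Sharp optimal recovery in the two component Gaussian mixture model, Ann. Statist. 50 (2022) 2096–2126.

[11] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[12] S. Roy, S. Sarkar, S. Dutta, A.K. Ghosh, On generalizations of some distance based classifiers for HDLSS data, J. Mach. Learn. Res. 23 (2022), arXiv:1902.03295.

[13] S. Sarkar, A.K. Ghosh, On perfect clustering of high dimension, low sample size data, IEEE Trans. Pattern Anal. Mach. Intell. 42 (2020) 2257–2272.

[14] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[15] P. Valiant, Testing symmetric properties of distributions, SIAM J. Comput. 40 (2011) 1927–1968.

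[16] R. Wang, J. Hu, Shared information governs multi-view planted matching, arXiv:2611.32892, 2026.

[17] T.L.H. Wee, C. Mao, Cluster expansion of the log-likelihood ratio: Optimal detection of planted matchings, arXiv:2512.14567, 2025.

[18] K. Yata, M. Aoshima, Geometric consistency of principal component scores for high-dimensional mixture models and its application, Scand. J. Stat. 47 (2020) 899–921.
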